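# A Biased Graph Neural Network Sampler with Subpolynomial Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor sampling makes the cost of a graph neural network (GNN) independent of the degrees of the graph, but the known guarantees remain exponential in the depth $L$. The sample can therefore cover all $n$ nodes once $L$ is of order $\log n$. We prove that this explosion is avoidable when the layers are 1-Lipschitz maps shared by all nodes. On every weighted directed graph, our sampler estimates the output at any node to error $\varepsilon$ with $\exp\big(O(w\varepsilon^{-4}\log^{5/2}(2wL/\varepsilon))\big)$ queries, where $w$ is the Gaussian width of the input features. Features in the unit ball have $w\le\sqrt{2\ln n}$. At fixed accuracy, $n^{o(1)}$ queries thus suffice for every polylogarithmic depth and every hidden dimension. We also prove that $L\cdot\exp(\mathrm{poly}(w/\varepsilon))$ queries suffice, so for fixed input dimension and accuracy the query complexity is $\Theta(L)$. The main tool is a stability theorem: small zero-mean sampling errors cannot accumulate through the layers beyond a limit set by $w$.

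## 1 Introduction

Graph neural networks [2, 3] compute node representations by alternating between averaging over neighbors and applying a nonlinear map. The output at one node depends on its entire $L$-hop neighborhood. On a large graph, even a single prediction can require most of the data.

Node-wise [3], layer-wise [4] and subgraph [5] samplers were designed to reduce this cost. Liu et al. [6] learn the sampling distribution with a bandit algorithm. Zhang, Wipf, Gan and Song [1] argue that the right objective is the total approximation error, because the next nonlinearity will bias even an unbiased aggregate. They accept some bias and bound the regret of a single aggregation. These works share an underlying question: *how much of the graph must be read to approximate the output of a deep GNN?*

The available answers are exponential in depth. Sato, Yamada and Kashima [8] prove a bound of roughly $\varepsilon^{-2L}$ and ask whether it is optimal for $L\ge2$. Multilevel Monte Carlo [9] improves the dependence on $\varepsilon$ but keeps a factor exponential in $L$. As Section 2.3 explains, none of these methods gives a guarantee sublinear in $n$ beyond logarithmic depth.

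In this paper, we show that for nonexpansive networks the exponent can be controlled by the Gaussian width of the *input features* in place of the depth. Section 3.1 introduces a biased estimator that evaluates the network along random walks. It corrects a walk only when the walk's embedding strays farther than $r$ from a center stored at the current node. In Section 3.2, we prove that the squared bias is $O(wr)$ up to a logarithm. Section 3.3 shows that the total correction is $O(1/r)$ at any depth. It also shows that the layers can be grouped into a number of blocks that does not depend on $L$.

Section 4 presents our main result. The centers can be learned in about $1/r$ rounds of online learning, and these rounds can be simulated by local sampling. We call the resulting algorithm *Tether*. Section 5 derives the $n^{o(1)}$ and $\Theta(L)$ bounds, together with a guarantee that holds throughout training. The results are asymptotic, and their constants are too large for practical use.

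## 2 Background

### 2.1 Graph Neural Networks and Neighbor Sampling

**Graph Neural Networks.** Let $P_1,\dots,P_L$ be row-stochastic matrices on $n$ nodes. Usually they all equal the normalized adjacency matrix. We assume no symmetry, degree bound or mixing condition. The embeddings are

$$h_v^{(0)}=x_v,\qquad h_v^{(l)}=\sigma_l\Big(\sum_u P_l(v,u)\,h_u^{(l-1)}\Big).\tag{1}$$

We write $|\cdot|$ for the Euclidean norm. The Gaussian width of a set $D$ is $w(D)=\mathbb E\sup_{x\in D}g\cdot x$, where $g$ is a standard Gaussian vector. We make two assumptions.

- **Nonexpansive Layers:** Each $\sigma_l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ is 1-Lipschitz, and $\sigma_l(0)=0$.
- **Bounded Features:** All $x_v$ lie in a compact subset $\mathcal X$ of the unit ball. We are given a number $w\ge\max\{1,w(\mathcal X)\}$.

A layer may be a whole multilayer perceptron of any size. The condition $\sigma_l(0)=0$ loses no generality, since we can subtract the embeddings produced by all-zero features.

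The GCN analyzed in [1] has edge weights $a_{vi}\ge0$, a $C_\sigma$-Lipschitz activation vanishing at zero, and weight matrices of spectral norm at most $C_\theta$. Put $G=C_\sigma C_\theta\max_v\sum_i a_{vi}$. Dividing layer $l$ by $G^l$ and sending unused row mass to a sink with zero features gives (1). For that model our error is $\varepsilon G^L$.

**Neighbor Sampling.** A sampler knows the maps $\sigma_l$ and starts at a target node $o$. One query either reads $x_v$ or draws a neighbor from $P_l(v,\cdot)$, for a node $v$ already seen. The goal is an estimate $\hat h$ with $\mathbb E|\hat h-h_o^{(L)}|^2\le\varepsilon^2$.

### 2.2 Formulate Neighbor Sampling as a Nested Expectation

Draw a walk with $v_L=o$ and $v_{l-1}\sim P_l(v_l,\cdot)$. Let $\mathcal G_l$ be the $\sigma$-field generated by $v_L,\dots,v_l$, and write $\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal G_l]$. The exact embeddings $A_l=h_{v_l}^{(l)}$ along the walk satisfy

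$$A_0\in\mathcal X,\qquad A_l=\sigma_l(\mathbb E_lA_{l-1}),\qquad A_L=h_o^{(L)}.\tag{2}$$

Our bias analysis applies to any recursion (2) on a finite probability space, provided that $\mathcal G_0\supseteq\dots\supseteq\mathcal G_L$, that $A_0$ is $\mathcal G_0$-measurable, and that $\mathcal G_L$ is trivial.

### 2.3 Limitation of Existing Samplers

**Branching at Every Layer.** Uniform and multilevel samplers [3, 8, 9] estimate each $\mathbb E_l$ from several recursively evaluated neighbors. Even a fan-out of two costs $2^L$. A fan-out of one is cheap, but it can have constant bias (Section 3.2).

**Global State.** Historical embeddings [7] and graph sparsifiers [13] avoid this recursion. However, they first process the whole graph, at cost $\Omega(n)$.

**Guarantees for One Aggregation.** The regret bounds in [1, 6] compare a sampler with the best sampler of the same fan-out at one aggregation. They do not bound the error of the final output.

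## 3 Towards a Bias That Does Not Accumulate

### 3.1 Rethinking the Aggregation

Exact aggregation gives the same value to all walks through a node. We ask only that their values lie in a ball of radius $r\in(0,1]$, and that the adjustment preserve their mean.

Start with $Y_0=A_0$. At layer $l$, choose a $\mathcal G_l$-measurable center $c_l$ minimizing $\mathbb E_l(|Y_{l-1}-c|-r)_+^2$, and set

$$a_l=\Big(1-\frac r{|Y_{l-1}-c_l|}\Big)_+,\quad Z_l=a_l(Y_{l-1}-c_l),\quad U_l=Y_{l-1}-Z_l,\quad Y_l=\sigma_l(U_l).\tag{3}$$

Thus $U_l$ is the projection of $Y_{l-1}$ onto the ball of radius $r$ around $c_l$. We call (3) the *clipped trajectory* and $Z_l$ its *correction*.

Projecting a center onto the unit ball does not increase its distance to any point of that ball. By induction, we may therefore take $c_l$, $U_l$ and $Y_l$ in the unit ball. The optimality of $c_l$ and the definition of the projection give

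$$\mathbb E_lZ_l=0,\qquad Z_l\cdot(U_l-c_l)=r|Z_l|.\tag{4}$$

We analyze a slightly larger class of trajectories. A *local averaging* at layer $l$ is a stochastic matrix $S$, acting on random variables, such that $\mathbb E_lS=\mathbb E_l$. A *tethered trajectory of radius $r$* is a sequence

$$Y_0=A_0,\qquad U_l=S_lY_{l-1}+e_l,\qquad Y_l=\sigma_l(U_l),$$

where each $S_l$ is a local averaging, $|U_l|\le1$, and $U_l$ lies within distance $r$ of a $\mathcal G_l$-measurable point. Its *defect* is $\Delta=\sum_l\mathbb E|e_l|$.

The clipped trajectory is tethered with zero defect. Indeed, (4) gives $U_l=S_lY_{l-1}$ for

$$S_lf=(1-a_l)f+a_l\,\frac{\mathbb E_l[a_lf]}{\mathbb E_la_l},$$

where the last term is zero if $\mathbb E_la_l=0$.

### 3.2 Interpreting the Resulting Bias

Each layer of a tethered trajectory can introduce a bias of order $r$. Adding these biases gives $Lr$, and even adding their squares gives $Lr^2$. The following lemma removes this growth.

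**Lemma 1 (Bias Bound).** *Consider a tethered trajectory of radius $r\in(0,1]$.*

*(a) We have $|\mathbb EY_L-A_L|^2\le60w\sqrt r+8\Delta$.*

*(b) If $\Delta=0$, then for every $\ell\ge2$,*

$$|\mathbb EY_L-A_L|^2\le72\,wr\sqrt\ell+6Le^{-\ell}.$$

The proof, in Appendix A, tracks a potential that compares the exact and tethered embeddings with a common smoothed embedding. Averaging cannot raise this potential. Neither can a contraction applied at all nodes, provided that a certain kernel is nonnegative. A small radius makes that kernel nonnegative, or nearly so. The width $w$ enters only through the initial value of the potential.

The order $wr$ cannot be improved. Let $Lr^2\le1$, and take a complete binary tree of depth $L$ with edges directed away from the root. Give each leaf the feature $r(s_1,\dots,s_L)$, where $s_l=\pm1$ records the step from layer $l$ to layer $l-1$. Let $\sigma_l$ replace coordinate $l$ by its absolute value. The exact output is zero. The clipped trajectory makes no correction and returns $(r,\dots,r)$. The features have width $w(\mathcal X)=Lr\sqrt{2/\pi}$, so the squared bias is $\sqrt{\pi/2}\;w(\mathcal X)\,r$.

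### 3.3 Accounting for the Depth of the Network

The benefit of accepting bias is that few corrections are needed.

**Lemma 2 (Correction Budget).** *The clipped trajectory satisfies $\sum_{l=1}^L\mathbb E|Z_l|\le1/(2r)$.*

*Proof.* By (4), $\mathbb E[Z_l\cdot U_l]=r\,\mathbb E|Z_l|$. Hence

$$\mathbb E|Y_{l-1}|^2\ge\mathbb E|U_l|^2+2r\,\mathbb E|Z_l|\ge\mathbb E|Y_l|^2+2r\,\mathbb E|Z_l|.$$

Sum over $l$ and use $|Y_0|\le1$. ∎

Lemma 1 also limits how often aggregation and nonlinearity need to alternate. Given $0=l_0<\dots<l_k=L$, define the *grouped network* to be the $k$-layer network whose $j$-th layer has matrix $P_{l_j}\cdots P_{l_{j-1}+1}$ and map $\sigma_{l_j}\circ\dots\circ\sigma_{l_{j-1}+1}$.

**Lemma 3 (Effective Depth).** *For every $\varepsilon\in(0,1)$ there is a grouping with $k\le\exp(O(w^{18}\varepsilon^{-40}))$, chosen without reference to the graph, with the following property. On every graph with features in $\mathcal X$, the outputs of the original and grouped networks differ by at most $\varepsilon$ at every node.*

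The proof is in Appendix B. We have not optimized the exponents.

## 4 Main Result: Tether and Subpolynomial Query Complexity

Computing the centers in (3) layer by layer would still need $L$ levels of recursion. Tether learns them at all layers simultaneously. In each round, every node updates its center, and every walk then updates its corrections. The recursion is on the round number.

The updates use the following regularizer:

$$\mu(z)=\sqrt{L^{-2}+|z|^2},\qquad \mathcal R(z,c)=34\int_0^{|z|}\operatorname{arsinh}(Ls)\,ds+\tfrac12\mu(z)|c|^2.$$

---

**Algorithm 1: Tether**

**Input:** target $o$, radius $r$, number of rounds $T$, sample size $N$.

**Running rounds on a walk $(v_l,\dots,v_0)$.** Initialize $\lambda_i^0=Z_i^0=0$. In round $t=1,2,\dots$, set $Y_0^t=x_{v_0}$. Then, for $i=1,\dots,l$:

1. Set $c_i^t=\mathrm{Center}(t,i,v_i)$.
2. Set
$$Z_i^t=\arg\max_{|z|\le2}\Big\{z\cdot(\lambda_i^{t-1}+Y_{i-1}^t-c_i^t)-\tfrac12|z|^2-tr|z|-\mathcal R(z,c_i^t)\Big\}.$$
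3. Set $U_i^t=Y_{i-1}^t-Z_i^t$, $\ \lambda_i^t=\lambda_i^{t-1}+U_i^t-c_i^t$, and $Y_i^t=\sigma_i(U_i^t)$.

**Center$(t,l,v)$.** If this value is stored, return it. Otherwise:

1. Draw $N$ new independent walks from $v_l=v$, and run $t-1$ rounds on each.
2. Let $\hat b$ and $\hat\mu$ be the averages over these walks of $Z_l^{t-1}+\sum_{s<t}Z_l^s$ and $\mu(Z_l^{t-1})$, respectively.
3. Store and return the projection of $\hat b/\hat\mu$ onto the unit ball.

**Output.** Draw $N$ new walks from $v_L=o$, and run $T$ rounds on each. Return the average $\hat h$ of $Y_L^t$ over these walks and rounds.

---

The maximization in step 2 is one-dimensional, since its objective is a linear function plus a radial one. Each query is accompanied by $O(T)$ such maximizations and layer evaluations. The choice of queries does not depend on the features or on the maps $\sigma_l$.

**Theorem 4 (Query Bound).** *Let $\varepsilon\in(0,1)$, and set*

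$$\ell=\ln\frac{48L}{\varepsilon^2},\quad r=\frac{\varepsilon^2}{576\,w\sqrt\ell},\quad T=\Big\lceil\frac{600\ln(5L)}{r\varepsilon^2}\Big\rceil,\quad N=\Big\lceil\Big(\frac{400LT}{\varepsilon^2}\Big)^2\Big\rceil.$$

*(a) On every graph and at every target, Algorithm 1 satisfies $\mathbb E|\hat h-h_o^{(L)}|^2\le\varepsilon^2$. Its number of queries is at most*

$$2(1+NL)^{T+1}=\exp\Big(O\big(w\,\varepsilon^{-4}\log^{5/2}(2wL/\varepsilon)\big)\Big).$$

*(b) The same accuracy can be attained with $L\cdot\exp(\mathrm{poly}(w/\varepsilon))$ queries.*

*All implied constants are absolute.*

The proof is in Appendix C. Part (b) runs Tether on the grouped network. Finding the grouping needs no graph queries, but we make no claim about its running time. Table 1 compares the guarantees.

**Table 1:** Cost of approximating the output at one node, for fixed $\varepsilon$.

| Method | Queries | Sublinear in $n$ for all polylogarithmic $L$ |
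|---|---|---|
| Uniform sampling [3, 8] | exponential in $L$ | no |
| Multilevel sampling [9] | exponential in $L$ | no |
| Historical embeddings, sparsifiers [7, 13] | $\Omega(n)$ preprocessing | no |
| Tether | $\exp\big(O(w\log^{5/2}(2wL))\big)$ | yes |

## 5 Consequences

### 5.1 Dependence on the Graph Size

Any $n$ points in the unit ball have Gaussian width at most $\sqrt{2\ln n}$. For fixed $\varepsilon$, Theorem 4(a) therefore gives

$$\exp\Big(O\big(\sqrt{\log n}\,\log^{5/2}(L\log n)\big)\Big)$$

queries, with no restriction on any dimension. This is $n^{o(1)}$ whenever $\log L=o((\log n)^{1/5})$.

If the features satisfy $\|x_v\|_1\le1$, as normalized bag-of-words vectors do, we can take $w=\sqrt{2\ln(2d_0)}$. The bound is then independent of $n$.

### 5.2 Dependence on the Depth

The unit ball of $\mathbb R^{d_0}$ has width at most $\sqrt{d_0}$. For fixed $d_0$ and $\varepsilon<1$, Theorem 4(b) gives $O(L)$ queries, uniformly over all graphs and hidden dimensions.

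This order is optimal. Take identity layers and a directed path of length $L$. Put an unknown sign times a fixed unit vector at its last node, and zero features elsewhere. Fewer than $L$ queries reveal nothing about the sign, so the worst-case mean squared error is at least one.

### 5.3 One Sample for the Entire Training Run

As stressed in [1], the weights produced by training depend on earlier samples. Tether's queries do not depend on the weights, so we can handle this with a uniform guarantee.

**Corollary 5 (Training).** *Let $\sigma_l(z)=\sigma(zW^{(l)})$, where $\sigma$ is 1-Lipschitz, $\sigma(0)=0$ and $\|W^{(l)}\|\le1$. Suppose that there are $p$ weights in total and that each training node has a 1-Lipschitz loss with values in $[0,1]$. Draw independent Tether samples at*

$$O\big(\varepsilon^{-2}(p\log(3L/\varepsilon)+\log(1/\eta))\big)$$

*uniformly random training nodes. With probability at least $1-\eta$, these samples determine the average full-graph training loss to within $3\varepsilon$, simultaneously for all weights.*

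*Proof.* Cover each weight matrix to radius $\varepsilon/L$ in spectral norm. The product net has at most $(3L/\varepsilon)^p$ points, and rounding to it changes every output by at most $\varepsilon$. At each net point, the expected sampled loss is within $\varepsilon$ of the exact loss by Theorem 4(a). Hoeffding's inequality and a union bound contribute the last $\varepsilon$. ∎

## 6 Related Work

The closest earlier result is that of Sato et al. [8], who introduced query bounds for GNNs that do not depend on the graph size. Their setting includes attention, which ours does not. The decision to trade bias for cost follows [1]. Grouping several propagation steps resembles the simplified GCN of Wu et al. [14]. Lemma 3 gives a graph-independent error bound for such groupings.

Repeatedly nested expectations are studied in [9, 10, 12], with the nesting depth treated as a constant. For the special case of optimal stopping, Goldberg and Chen [11] obtain a cost polynomial in the horizon at fixed accuracy. They recursively simulate a few global iterations, an idea also used in sublinear graph algorithms [18]. We use it as well.

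Several other ingredients are borrowed. The center in (3) is an M-estimator in the sense of Huber [19]. Solving along individual paths while enforcing agreement at the nodes is the idea of progressive hedging [17]. Our regularizer adapts Sherman's area-convex regularizer [15], and the center update is an optimistic online step [16].

The functional $F$ in Appendix A is an entropic optimal transport functional [22], and the interpolation follows the standard proof of the Sudakov–Fernique inequality [20]. Lemma 1 is analogous to Tanaka's estimate for reflection in convex domains [23]. To our knowledge, the potential used to prove it and the resulting query bounds are new.

## 7 Conclusion

For GNNs with shared nonexpansive layers, neighbor sampling need not cost exponentially many queries in the depth. At fixed accuracy, $n^{o(1)}$ queries suffice at polylogarithmic depth on every directed graph. If the input dimension is also fixed, the optimal dependence on depth is linear.

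We do not prove a matching lower bound in $w$ or $\varepsilon$. Our proof also requires that the same map be applied at every node and that all channels be averaged together. It therefore does not cover attention or concatenated skip connections.

## A The Proof of the Bias Bound

We work on a finite probability space $\Omega$ whose points have positive mass. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega;\mathbb R^d)$. A kernel acts on each coordinate by $(Kf)(\omega)=\mathbb E_{\omega'}K(\omega,\omega')f(\omega')$.

We use two standard facts.

- **Brascamp–Lieb [21].** A probability density proportional to $e^{-|g|^2/2-V(g)}$, with $V$ convex, has covariance at most $I$.
- **Convex duality.** If $f$ and $\frac12|\cdot|^2-f$ are finite convex functions on a Euclidean space, then $f^*-\frac12|\cdot|^2$ is convex. Here $f^*$ is the convex conjugate.

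### A.1 A Gaussian Functional

For $M:\Omega\to\mathbb R^d$, define

$$F(M)=\min_{a:\Omega\to\mathbb R}\Big\{\mathbb E_g\log\mathbb E_\omega e^{g\cdot M(\omega)-a(\omega)}+\mathbb Ea\Big\}.$$

The objective is jointly convex in $(M,a)$, so $F$ is convex. The minimum is attained, because the objective is invariant under adding constants to $a$ and is coercive on $\{\mathbb Ea=0\}$. Jensen's inequality and the choice $a=0$ give

$$0\le F(M)\le w(M(\Omega)).\tag{5}$$

Fix $M$ and a minimizer $a$. Define

$$\Lambda(g)=\log\mathbb E_\omega e^{g\cdot M-a},\qquad \phi(x)=\log\mathbb E_ge^{g\cdot x-\Lambda(g)},\qquad \psi(x)=\tfrac12|x|^2-\phi(x),$$

and let $q_\omega(g)=e^{g\cdot M(\omega)-a(\omega)-\Lambda(g)}$. By definition, $\mathbb E_\omega q_\omega(g)=1$. Stationarity in $a$ gives $\mathbb E_gq_\omega(g)=1$, that is, $a=\phi(M)$. Hence

$$K(\omega,\omega')=\mathbb E_g[q_\omega(g)q_{\omega'}(g)]$$

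is a symmetric positive kernel with $K1=1$.

Since $\Lambda$ is convex, Brascamp–Lieb gives $0\preceq\nabla^2\phi\preceq I$. Thus $\phi$ and $\psi$ are both convex with 1-Lipschitz gradients. Gaussian integration by parts gives

$$\nabla\psi(x)=\mathbb E_g\big[\nabla\Lambda(g)\,e^{g\cdot x-\Lambda(g)-\phi(x)}\big],\qquad \nabla\Lambda(g)=\mathbb E_{\omega'}[q_{\omega'}(g)M(\omega')].\tag{6}$$

In particular, $\nabla\psi(M)=KM$.

For any other $M'$, insert $a'=\phi(M')$ in the definition of $F(M')$. Jensen's inequality in $g$, applied to $\log\mathbb E_\omega e^{g\cdot M'-a'-\Lambda(g)}$, yields

$$F(M')\le\mathbb E_g\Lambda+\mathbb E\phi(M'),\quad\text{with equality at }M'=M.\tag{7}$$

A convex function touched from above by a smooth function is differentiable at the point of contact. So $F$ is differentiable, with $\nabla F(M)=\nabla\phi(M)$.

Put $H=\frac12\|\cdot\|^2-F$. By (7), $H$ is the supremum, over the choices of $M$, of the convex functions $M'\mapsto\mathbb E\psi(M')-\mathbb E_g\Lambda$. Therefore $H$ is convex, and

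$$\nabla H(M)=\nabla\psi(M)=KM.$$

By convex duality, the following function is closed and convex:

$$J(p)=H^*(p)-\tfrac12\|p\|^2=\sup_{M'}\Big\{F(M')-\tfrac12\|M'-p\|^2\Big\}.$$

It is nonnegative by (5). If $p=\nabla H(M)$ and $S$ is a local averaging, then

$$J(p)=F(M)-\tfrac12\|M-p\|^2,\qquad J(Sp)\le J(p).\tag{8}$$

The first statement is the equality case of Fenchel's inequality. For the second, let $j=\psi^*-\frac12|\cdot|^2$, which is convex. Inequality (7) gives $J(p')\le\mathbb E_g\Lambda+\mathbb Ej(p')$ for every $p'$, with equality at $p'=\nabla\psi(M)=p$. Since $S$ is stochastic and preserves expectations, $\mathbb Ej(Sp)\le\mathbb Ej(p)$.

### A.2 The Potential

For $\mathcal G_l$-measurable $A$ and arbitrary $B$, define

$$\mathcal L_l(A,B)=\min_p\Big\{\tfrac12\|B-p\|^2+\tfrac12\|A-\mathbb E_lp\|^2+3J(p)\Big\}.$$

The minimizer $p$ exists and is unique by strong convexity. The potential is convex in $(A,B)$. Holding $p$ fixed gives a smooth upper bound that touches it. Hence it is continuously differentiable, with gradient $(A-\mathbb E_lp,\ B-p)$.

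The minimizer is characterized by $A+B-p-\mathbb E_lp\in3\,\partial J(p)$. Since $\partial H^*(p)=p+\partial J(p)$, this is equivalent to

$$M=\tfrac13\big(A+B+(2I-\mathbb E_l)p\big),\qquad p=\nabla H(M)=KM,\tag{9}$$

where $K$ is the kernel of this $M$. By (8) and (9), appending zero coordinates to $A$ and $B$ does not change the potential.

We have $\|(2I-\mathbb E_l)K\|\le2$ on $L^2$, so (9) can be solved by a Neumann series:

$$p=R(A+B),\qquad R=\frac13\sum_{i\ge0}K\Big(\frac{(2I-\mathbb E_l)K}{3}\Big)^i.\tag{10}$$

The kernel $R$ is symmetric, and $R1=\frac12$.

### A.3 The Kernel Is Nearly Nonnegative

Fix $\tau>0$. From now on, divide all vectors by $\tau$ and rescale the maps $\sigma_l$ accordingly. Suppose that $|A|,|B|\le1/\tau$ and that $B$ varies by at most $2r/\tau$ on each atom of $\mathcal G_l$.

Let $\omega,\omega^*$ lie in the same atom, and put $x=M(\omega)$ and $x^*=M(\omega^*)$. Both $A$ and $\mathbb E_lp$ are constant on this atom. Since $p=\nabla\psi(M)$, equation (9) gives $3|x-x^*|\le2r/\tau+2|x-x^*|$. Therefore

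$$|p(\omega)-p(\omega^*)|\le|x-x^*|\le2r/\tau.\tag{11}$$

Let $\nu$ be the maximum, over all such pairs, of

$$\mathbb E_{\omega'}\big(K(\omega^*,\omega')-2K(\omega,\omega')\big)_+.$$

Each row of $(2I-\mathbb E_l)K$ has total mass $1$ and negative mass at most $\nu$, so its absolute mass is at most $1+2\nu$. If $\nu\le1/4$, then (10) bounds the absolute mass of each row of $R$ by $1/(2-2\nu)$. Because $R1=\frac12$, we conclude that

$$\text{each row of }R\text{ has negative mass at most }\frac{\nu}{4(1-\nu)}\le\frac\nu3.\tag{12}$$

**Case (a): $\tau=5\sqrt r$.** By (9) and (11),

$$3\|M\|_\infty\le2/\tau+\|p\|_\infty+\|p-\mathbb E_lp\|_\infty\le2/\tau+\|M\|_\infty+2r/\tau.$$

Thus $\|M\|_\infty\le2/\tau$. Writing $x'=M(\omega')$, we have

$$\log K(\omega,\omega')=\log\mathbb E_ge^{g\cdot(x+x')-2\Lambda(g)}-\phi(x)-\phi(x').$$

By integration by parts as in (6), the gradient of the right side at any $x$ has the form $x'+m_1-2m_2$, with $m_1,m_2\in\operatorname{conv}M(\Omega)$. Its norm is at most $8/\tau$. By (11),

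$$\frac{K(\omega^*,\omega')}{K(\omega,\omega')}\le e^{16r/\tau^2}=e^{16/25}<2.$$

Hence $\nu=0$ and $R\ge0$. It follows from (10) that $|p|\le1/\tau$.

**Case (b): $\tau=6r\sqrt\ell$.** Put $u=x^*-x$, so that $|u|^2\le1/(9\ell)$. Let $\mathbb P^*$ be the law with density $q_{\omega^*}$ relative to the Gaussian. For $s\ge1$, smoothness of $\phi$ at $x^*$ gives

$$\log\mathbb E^*\Big(\frac{q_{\omega^*}}{q_\omega}\Big)^s=\phi(x^*+su)-\phi(x^*)+s\big(\phi(x^*-u)-\phi(x^*)\big)\le\frac{s^2+s}{2}|u|^2\le s^2|u|^2.$$

The definition of $K$ bounds this pair's contribution to $\nu$ by $\mathbb E_g(q_{\omega^*}-2q_\omega)_+$. This is at most $\mathbb P^*(q_{\omega^*}>2q_\omega)$. Markov's inequality with $s=3\ell$ now gives

$$\nu\le e^{\ell}\,2^{-3\ell}\le e^{-\ell}<\tfrac14.$$

### A.4 Passing Through One Layer

**The nonlinearity.** Let $A,B$ be as in Section A.3. For $\theta\in[0,\pi/2]$, set

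$$A_\theta=(\cos\theta\,A,\ \sin\theta\,\sigma_l(A)),\qquad B_\theta=(\cos\theta\,B,\ \sin\theta\,\sigma_l(B)).$$

These variables also satisfy the hypotheses of Section A.3. Let $R_\theta$ be their kernel (10), and define

$$Q_\theta(A,B)=\|A\|^2+\|B\|^2-\langle A+B,R_\theta(A+B)\rangle.$$

The derivative of $A_\theta$ is $\mathcal G_l$-measurable. The gradient formula for $\mathcal L_l$ therefore gives

$$\frac d{d\theta}\mathcal L_l(A_\theta,B_\theta)=\sin\theta\cos\theta\,\big[Q_\theta(\sigma_l(A),\sigma_l(B))-Q_\theta(A,B)\big].$$

Since $R_\theta$ is symmetric with row sums $\frac12$,

$$Q_\theta(A,B)=\frac12\sum_{X,X'\in\{A,B\}}\mathbb E_{\omega,\omega'}R_\theta(\omega,\omega')\,|X(\omega)-X'(\omega')|^2.$$

Applying $\sigma_l$ lowers each squared distance by an amount in $[0,4/\tau^2]$. So only the negative part of $R_\theta$ can make the bracket positive, and by (12) the bracket is at most $8\nu/(3\tau^2)$. Here and below, $\nu$ denotes the uniform bound from Section A.3, namely $0$ in case (a) and $e^{-\ell}$ in case (b). Integrating in $\theta$,

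$$\mathcal L_l(\sigma_l(A),\sigma_l(B))\le\mathcal L_l(A,B)+\frac{4\nu}{3\tau^2}.\tag{13}$$

**The averaging.** Let $p$ attain $\mathcal L_{l-1}(A_{l-1},Y_{l-1})$, and use $S_lp$ as a competitor at layer $l$. We have

$$\|S_lY_{l-1}-S_lp\|\le\|Y_{l-1}-p\|,\qquad \|\mathbb E_lA_{l-1}-\mathbb E_lS_lp\|\le\|A_{l-1}-\mathbb E_{l-1}p\|.$$

Together with (8), these give

$$\mathcal L_l(\mathbb E_lA_{l-1},S_lY_{l-1})\le\mathcal L_{l-1}(A_{l-1},Y_{l-1}).\tag{14}$$

**The defect.** In case (a), let $p$ attain $\mathcal L_l(\mathbb E_lA_{l-1},U_l)$. By convexity, replacing $S_lY_{l-1}$ by $U_l$ raises the potential by at most $\langle U_l-p,e_l\rangle$. We have $|U_l-p|\le2/\tau$. These increases therefore total at most $2\Delta/\tau^2$, where $\Delta$ is measured in the original units.

### A.5 Summing over the Layers

At layer zero, choose $p=\nabla H(A_0)$. By (8) and (5),

$$\mathcal L_0(A_0,Y_0)\le\|A_0-p\|^2+3J(p)\le3F(A_0)\le3w/\tau.$$

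At layer $L$ the $\sigma$-field is trivial. Since $J\ge0$,

$$\mathcal L_L(A_L,Y_L)\ge\min_y\Big\{\tfrac12|\mathbb EY_L-y|^2+\tfrac12|A_L-y|^2\Big\}=\tfrac14|\mathbb EY_L-A_L|^2.$$

At each layer, apply (14), account for the defect, and apply (13) to $(\mathbb E_lA_{l-1},U_l)$. In the original units, we obtain

$$|\mathbb EY_L-A_L|^2\le12\tau w+\tfrac{16}{3}L\nu+8\Delta.$$

The two choices of $\tau$ prove both parts of Lemma 1. ∎

## B The Proof of the Effective Depth Bound

We use the Sudakov–Fernique inequality [20] in the following form: $w(\Phi(D))\le w(D)$ whenever $\Phi$ is 1-Lipschitz. Taking convex hulls does not change the width.

The *distortion* of a 1-Lipschitz map $\Phi$ on $D$ is $\sup_{x,y\in D}\big(|x-y|^2-|\Phi x-\Phi y|^2\big)$. If it is at most $\delta$ and $X$ takes values in $D$, then

$$|\Phi(\mathbb EX)-\mathbb E\Phi X|^2=\mathbb E|\Phi X-\Phi(\mathbb EX)|^2-\operatorname{Var}\Phi X\le\operatorname{Var}X-\operatorname{Var}\Phi X\le\delta/2,\tag{15}$$

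where $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$.

Set $r=(\varepsilon^2/(480w))^2$ and $\delta=(\varepsilon^2r^2/256)^2$. Write $\Phi_{s,t}=\sigma_t\circ\dots\circ\sigma_{s+1}$, with $\Phi_{s,s}$ the identity.

We choose the blocks greedily, starting from $l_0=0$ and $D_0=\operatorname{conv}\mathcal X$. Let $l_{j+1}$ be the first $t>l_j$ for which $\Phi_{l_j,t}$ has distortion greater than $\delta$ on $D_j$, or $L$ if there is none. Put $D_{j+1}=\operatorname{conv}\Phi_{l_j,l_{j+1}}(D_j)$. Every $D_j$ is a compact convex subset of the unit ball with width at most $w$.

### B.1 There Are Few Blocks

Let $\rho=\delta/28$ and $\gamma=\mathbb E(\rho g_1-w)_+$, where $g_1$ is a scalar standard Gaussian. Then $\gamma\ge\exp(-O(w^2/\rho^2))$. Let $m=\lfloor5w/\gamma\rfloor+1$, and define

$$f(x_1,\dots,x_m)=w(\{x_1,\dots,x_m\})+m^{-3}\sum_{i<i'}|x_i-x_{i'}|^2,\qquad \Theta(D)=\max_{D^m}f.$$

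On the unit ball, the second term of $f$ is at most $2/m$. Neither term increases under a 1-Lipschitz map. Since $f$ is convex in each argument, taking convex hulls does not change $\Theta$. Hence $\Theta(D_j)$ is nonincreasing and lies in $[0,w+2]$.

Fix a block with map $\Phi$, and suppose that $\Theta(D_j)-\Theta(D_{j+1})\le\rho^2m^{-3}$. We show that $\Phi$ has distortion at most $\delta$ on $D_j$.

Choose $x_1,\dots,x_m\in D_j$ whose images attain $\Theta(D_{j+1})$, and call this set $V$. Comparing the values of $f$ before and after applying $\Phi$ gives two facts: $\Phi$ has distortion at most $\rho^2$ on $V$, and $w(V)\ge\Theta(D_j)-3/m$.

Add any $y\in D_j$ to this list. Deleting one of the $m+1$ points causes some loss in width. These losses sum to the expected gap between the two largest values of $g\cdot x$, which is at most $2w$. Some deletion thus loses at most $2w/m$, and it leaves a set of width at most $\Theta(D_j)$. Therefore

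$$w(V\cup\{y\})-w(V)\le(2w+3)/m<\gamma.\tag{16}$$

Suppose that $y$ were at distance at least $\rho$ from $\operatorname{conv}V$. Some unit vector $u$ would then satisfy $u\cdot(y-x)\ge\rho$ for all $x\in V$. Write $g=g_1u+g^\perp$, and note that $\mathbb E\max_{x\in V}g^\perp\cdot(x-y)\le w$. Jensen's inequality in $g^\perp$ would give

$$w(V\cup\{y\})-w(V)=\mathbb E\Big(\min_{x\in V}g\cdot(y-x)\Big)_+\ge\mathbb E(\rho g_1-w)_+=\gamma,$$

contradicting (16). So every point of $D_j$ is within $\rho$ of $\operatorname{conv}V$.

Write two points of $\operatorname{conv}V$ as $x=\mathbb EX$ and $x'=\mathbb EX'$, with $X,X'$ independent and $V$-valued. Then

$$|\mathbb E\Phi X-\mathbb E\Phi X'|^2=\mathbb E|\Phi X-\Phi X'|^2-\operatorname{Var}\Phi X-\operatorname{Var}\Phi X'\ge|x-x'|^2-\rho^2.$$

By (15), $|\Phi x-\Phi x'|\ge|x-x'|-3\rho$. It follows that $\Phi$ shortens distances in $D_j$ by at most $7\rho$. Its distortion on $D_j$ is thus at most $28\rho=\delta$.

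Every block except possibly the last has distortion greater than $\delta$, so it lowers $\Theta$ by more than $\rho^2m^{-3}$. Consequently,

$$k\le1+(w+2)m^3\rho^{-2}=\exp(O(w^2/\delta^2))=\exp(O(w^{18}\varepsilon^{-40})).$$

### B.2 Grouping Preserves the Output

Fix a graph and a target. We construct one trajectory that is tethered for both networks. Start with $Y_0=A_0$. At the start of a block $(s,t]=(l_j,l_{j+1}]$, set $X_s=Y_s$, which takes values in $D_j$.

Let $\alpha(u)=\min\{1,(2u/r-1)_+\}$. For $l=s+1,\dots,t$, choose a $\mathcal G_l$-measurable $c_l$ minimizing $\mathbb E_l\int_0^{|X_{l-1}-c|}u\,\alpha(u)\,du$. Stationarity gives

$$\mathbb E_l\big[\alpha(|X_{l-1}-c_l|)\,(X_{l-1}-c_l)\big]=0.$$

Enlarge the finite probability space by a coin that *marks* each outcome with probability $\alpha(|X_{l-1}-c_l|)$. The $\sigma$-fields $\mathcal G_l$ are unchanged. Let $S_l$ average over the marked outcomes within each atom of $\mathcal G_l$, and let it fix all other outcomes. This is a local averaging. Put $X_l=S_lX_{l-1}$, which still takes values in $D_j$.

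Marked outcomes move to $c_l$, by a distance of at least $r/2$. Unmarked outcomes are already within $r$ of $c_l$. Since $S_l$ is an orthogonal projection,

$$\mathbb E|X_{l-1}|^2-\mathbb E|X_l|^2\ge\frac{r^2}{4}\,\mathbb P(\text{marked at }l).$$

The maps between blocks do not increase norms. The marking probabilities therefore sum to at most $4/r^2$ over all layers.

Define $U_l=\Phi_{s,l-1}(X_l)$ and $Y_l=\Phi_{s,l}(X_l)$. Then $U_l$ is within $r$ of $\Phi_{s,l-1}(c_l)$. The error

$$e_l=U_l-S_lY_{l-1}=\Phi_{s,l-1}(S_lX_{l-1})-S_l\Phi_{s,l-1}(X_{l-1})$$

vanishes on unmarked outcomes. On marked outcomes its norm is at most $\sqrt\delta$ by (15), because $l-1<t$. So this trajectory is tethered for the original network, with defect at most $4\sqrt\delta/r^2=\varepsilon^2/64$.

We also have $Y_t=\Phi_{s,t}(S_t\cdots S_{s+1}Y_s)$. The product $S_t\cdots S_{s+1}$ is a local averaging for $\mathcal G_t$, and its output $X_t$ is within $r$ of $c_t$. Thus $(Y_{l_j})_j$ is tethered with zero defect for the grouped network, which satisfies (2) with the $\sigma$-fields $\mathcal G_{l_j}$.

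Since $60w\sqrt r=\varepsilon^2/8$, Lemma 1(a) places $\mathbb EY_L$ within $\varepsilon/2$ of both outputs. This proves Lemma 3. ∎

## C The Proof of the Query Bound

We mark the clipped trajectory (3) with a star. It satisfies $|c_l^*|\le1$ and $|Z_l^*|\le2$.

For the analysis, draw in advance the $N$ walks of every triple $(t,l,v)$. Algorithm 1 reveals only those it needs. Condition on all these walks, and run the rounds on an independent walk from $o$. Each $c_l^t$ is then $\mathcal G_l$-measurable.

### C.1 The Regularizer

The integral in $\mathcal R$ has radial second derivative $1/\mu(z)$. Its tangential second derivative is $\operatorname{arsinh}(L|z|)/|z|$, which is at least $1/\mu(z)$. The function $\mu$ is convex and 1-Lipschitz. For $|c|\le1$, the Hessian of $\mathcal R$ in a direction $(\zeta,\chi)$ is therefore at least

$$\frac{34|\zeta|^2}{\mu}-2|\zeta||\chi|+\mu|\chi|^2\ \ge\ \frac{32|\zeta|^2}{\mu}+\frac\mu2|\chi|^2.$$

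On the segment $z_s=z+s(z'-z)$, we have $\mu(z_s)\le\mu(z')+|z'-z|$. Also,

$$\int_0^1(1-s)\mu(z_s)\,ds\ge\Big|\int_0^1(1-s)\operatorname{sgn}(\tfrac12-s)\,(L^{-1},z_s)\,ds\Big|=\frac{\mu(z)}4.$$

By Taylor's formula, $\mathcal R(z',c')$ exceeds the linearization of $\mathcal R$ at $(z,c)$ by at least

$$d(z',z)+\tfrac18\mu(z)|c'-c|^2,\qquad\text{where }d(z',z)=\frac{16|z'-z|^2}{\mu(z')+|z'-z|}.\tag{17}$$

We also need the inequality

$$2|z'-z|\,\beta\le d(z',z)+\tfrac18\mu(z')\beta^2\qquad(0\le\beta\le2).\tag{18}$$

If $|z'-z|\le\mu(z')$, this follows from the arithmetic–geometric mean inequality. Otherwise $d(z',z)\ge8|z'-z|$, which suffices.

### C.2 The Regret at One Layer

Fix $l$ and omit it from the subscripts. Put $c^0=0$ and define

$$\Gamma^t(z,c)=z\cdot\lambda^t-tr|z|+c\cdot\sum_{s\le t}Z^s-\mathcal R(z,c).$$

Then $\Gamma^0(Z^0,c^0)=0$, and

$$\Gamma^t(Z^t,c^t)=\Gamma^{t-1}(Z^t,c^t)+Z^t\cdot U^t-r|Z^t|.\tag{19}$$

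Since $\lambda^t=\lambda^{t-1}+Y_{l-1}^t-Z^t-c^t$, the first-order condition for the maximization in Algorithm 1 shows that $Z^t$ maximizes $\Gamma^t(\cdot,c^t)$ on $\{|z|\le2\}$. Combining this condition with (17), for $|z|\le2$ and $|c|\le1$ we get

$$\Gamma^t(z,c)\le\Gamma^t(Z^t,c^t)+\Big(\sum_{s\le t}Z^s-\mu(Z^t)c^t\Big)\cdot(c-c^t)-d(z,Z^t)-\tfrac18\mu(Z^t)|c-c^t|^2.\tag{20}$$

For $t=0$ the inner product vanishes. For $t\ge1$, let $b^t=Z^{t-1}+\sum_{s<t}Z^s$. Denote the sampling error in $\mathrm{Center}(t,l,v_l)$ by

$$\xi^t=|\hat b-\mathbb E_lb^t|+|\hat\mu-\mathbb E_l\mu(Z^{t-1})|.$$

The projection defining $c^t$ gives $(\hat b-\hat\mu c^t)\cdot(c-c^t)\le0$. The vector in parentheses in (20) differs from $b^t-\mu(Z^{t-1})c^t$ by at most $2|Z^t-Z^{t-1}|$. If $c$ is $\mathcal G_l$-measurable, the expectation of the inner product in (20) is therefore at most

$$2\,\mathbb E\big[|Z^t-Z^{t-1}|\,|c-c^t|\big]+2\,\mathbb E\xi^t.$$

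Applying (18), we obtain

$$\mathbb E\Gamma^t(z,c)\le\mathbb E\big[\Gamma^t(Z^t,c^t)+d(Z^t,Z^{t-1})-d(z,Z^t)+2\xi^t\big],$$

where the terms $d(Z^t,Z^{t-1})$ and $\xi^t$ are absent for $t=0$.

Use this inequality with $(z,c)=(Z^{t+1},c^{t+1})$ for $t<T$, and with $(z,c)=(Z^*,c^*)$ for $t=T$. The terms in $d$ telescope. By (19),

$$\mathbb E\Gamma^T(Z^*,c^*)\le\sum_{t=1}^T\mathbb E\big[Z^t\cdot U^t-r|Z^t|+2\xi^t\big].$$

We now expand the left side. By (4), $\mathbb E[Z^*\cdot c^t]=0$ and $r\,\mathbb E|Z^*|=\mathbb E[Z^*\cdot U^*]$. Since $|U^*-c^*|\le r$, we also have $c^*\cdot Z^t+r|Z^t|\ge U^*\cdot Z^t$. Rearranging gives

$$\sum_{t=1}^T\mathbb E\big[(Z^*-Z^t)\cdot(U^t-U^*)\big]\le\mathbb E\mathcal R(Z^*,c^*)+2\sum_{t=1}^T\mathbb E\xi^t.\tag{21}$$

### C.3 The Output Error

Both trajectories satisfy $Y_{l-1}=U_l+Z_l$, and they start from the same feature. Since $\sigma_l$ is 1-Lipschitz,

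$$|Y_l^t-Y_l^*|^2\le|U_l^t-U_l^*|^2\le|Y_{l-1}^t-Y_{l-1}^*|^2+2(Z_l^*-Z_l^t)\cdot(U_l^t-U_l^*).\tag{22}$$

Lemma 2 and $\operatorname{arsinh}(2L)\le\ln(5L)$ give

$$\sum_l\mathbb E\mathcal R(Z_l^*,c_l^*)\le\frac{34\ln(5L)+\frac12}{2r}+\frac12\le\frac{18\ln(5L)}r.$$

We now average over the stored walks as well. The walks of a triple $(t,l,v)$ are independent of those from earlier rounds, which determine the functions being averaged. Since $|b^t|\le2t$ and $\mu\le3$, we have $\mathbb E\xi^t\le5T/\sqrt N$.

Summing (22) over layers and rounds and applying (21),

$$\frac1T\sum_{t=1}^T\mathbb E|Y_L^t-Y_L^*|^2\le\frac{36\ln(5L)}{rT}+\frac{20LT}{\sqrt N}\le\frac{\varepsilon^2}9.$$

In root mean square, $\hat h$ is therefore within $\varepsilon/3$ of the average of $Y_L^*$ over the final $N$ walks. That average is within $N^{-1/2}\le\varepsilon/6$ of $\mathbb EY_L^*$. Finally, Lemma 1(b) gives

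$$|\mathbb EY_L^*-h_o^{(L)}|^2\le\frac{\varepsilon^2}8+\frac{\varepsilon^2}8=\frac{\varepsilon^2}4.$$

The three errors sum to at most $\varepsilon$.

### C.4 The Number of Queries

Let $C_t$ bound the number of queries needed to compute the first $t$ centers at one pair $(l,v)$. Each walk costs at most $L+1$ queries and needs centers at no more than $L$ pairs. Hence $C_0=0$ and

$$C_t\le C_{t-1}+N(L+1+LC_{t-1}).$$

It follows that $C_t+2\le(1+NL)(C_{t-1}+2)$. The output step adds one more level, so the total is at most $2(1+NL)^{T+1}$. We have $T=O(w\varepsilon^{-4}\log^{3/2}(2L/\varepsilon))$ and $\log(1+NL)=O(\log(2wL/\varepsilon))$. This proves Theorem 4(a).

For part (b), apply Lemma 3 with accuracy $\varepsilon/2$. Then apply part (a) to the grouped network, also with accuracy $\varepsilon/2$. Each query to the grouped network takes at most $L$ queries to the original graph. Since $\log k$ is polynomial in $w/\varepsilon$, the total is $L\cdot\exp(\mathrm{poly}(w/\varepsilon))$. ∎
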